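# MaxGFIM: A Minimax-Optimal Estimator for Matrix Exp-Concave Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the sample complexity of the matrix exp-concave losses that appear in the regret analysis of NG+. The parameter is an $m\times n$ matrix, and curvature is supplied by the $m\times m$ product of the gradient with its transpose. We propose an estimator, MaxGFIM, that replaces each loss by a quadratic minorant and rewards minorants whose generalized Fisher information matrix has a large determinant. With curvature constant $\alpha$, its leave-one-out regret is at most $(2m+\frac12)/\alpha$ on every dataset, and no estimator can guarantee less than $m/\alpha$. For gradients of rank at most $\kappa$, the minimax excess risk from $N$ samples at confidence $1-\delta$ is of order $\alpha^{-1}\min\{\kappa,(m+\kappa\log(1/\delta))/N\}$. These bounds involve no smoothness, Lipschitz constant, diameter, $n$ or $\log N$. In contrast, every empirical risk minimizer can have excess risk of order $\kappa mn/(\alpha N)$, whatever weight decay is used.

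## 1 Introduction

Preconditioners that respect the matrix shape of the parameter are now common in machine learning. Shampoo [1] and its one-sided variants [2] use inverse roots of matrix products of gradients, and have $\sqrt T$ regret on convex losses. NG+, due to Yang, Xu, Cui, Wen and Xu [3], uses the full inverse of the *generalized Fisher information matrix* (GFIM), the average of the products $\mathcal G\mathcal G^\top$. To analyze it, they introduce the condition

$$
\psi(X)\ \ge\ \psi(Y)+\langle \mathcal G(Y),X-Y\rangle+\frac\alpha2\|\mathcal G(Y)^\top(X-Y)\|_F^2,\qquad X,Y\in\mathcal K\subset\mathbb R^{m\times n}, \tag{1}
$$

where $\mathcal G$ is the gradient of $\psi$. We call this *matrix exp-concavity*. It gives logarithmic regret proportional to the order $m$ of the GFIM. (Theorem 5 of [3] is printed with $n$, but the matrix in its proof is $m\times m$.)

This raises a statistical question. How many samples are needed to learn $mn$ parameters under (1), and does empirical risk minimization (ERM), the problem that NG+ is designed to solve, achieve that number? The regret bound leaves a logarithm of the sample size, gradient bound and diameter. The known logarithm-free results for exp-concave losses [4, 5, 6] need further regularity and count all $mn$ parameters.

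In this paper, we answer both parts of the question. The optimal expected excess risk is of order $m/(\alpha N)$, while ERM can lose a factor $\kappa n$. The main step is a deterministic leave-one-out inequality, sharp within a factor of two, for a new estimator. Since the gradients may change arbitrarily fast, the GFIM at the fitted point says little about a held-out loss. Our estimator therefore also collects curvature from the points to which it could move if a sample were deleted.

## 2 MaxGFIM: A Determinant-Maximizing Estimator

Let $\mathcal K$ be compact and convex, with Frobenius diameter $\mathcal D>0$. Write $\|A\|_B^2=\operatorname{tr}(A^\top BA)$, and let $\|\cdot\|_2$ be the spectral norm. A *model* is a polynomial on $\mathbb R^{m\times n}$ of the form

$$
q(X)=c+\langle B,X\rangle+\frac\alpha2\|X\|_{C(q)}^2,\qquad C(q)\succeq0 .
$$

Denote the right side of (1) by $q_Y(X)$. It is a model with $C(q_Y)=\mathcal G(Y)\mathcal G(Y)^\top$. Let $\mathcal Q(\psi)$ be the closed convex hull of $\{q_Y:Y\in\mathcal K\}$. All its members lie below $\psi$ on $\mathcal K$.

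### 2.1 Algorithmic Framework

Fix a center $\Theta_0\in\mathcal K$ and a damping value $\lambda>0$. Given losses $\psi_1,\dots,\psi_N$ and models $q_i\in\mathcal Q(\psi_i)$, put

$$
\Phi(X)=\frac{\alpha\lambda}2\|X-\Theta_0\|_F^2+\sum_{i=1}^Nq_i(X),\qquad L=\lambda I+\sum_{i=1}^NC(q_i). \tag{2}
$$

Thus $L$ is a damped, unnormalized GFIM whose gradients may be taken at different points. We select the models by solving

$$
\max_{q_i\in\mathcal Q(\psi_i)}\ \Big\{\min_{X\in\mathcal K}\Phi(X)+\frac1{2\alpha}\log\det L\Big\}. \tag{3}
$$

The estimate $\widehat\Theta$ is the minimizer of the resulting $\Phi$ over $\mathcal K$.

> **Algorithm 1: MaxGFIM**
>
> **Inputs:** losses $\psi_1,\dots,\psi_N$, center $\Theta_0$, damping $\lambda=(\alpha\mathcal D)^{-2}$.
>
> 1. For $t=\lfloor N/2\rfloor,\dots,N$, solve (3) for the first $t$ losses and call the estimate $\widehat\Theta^{(t)}$.
> 2. Return $\widehat\Theta=\widehat\Theta^{(N)}$ and the average $\overline\Theta$ of $\widehat\Theta^{(\lfloor N/2\rfloor)},\dots,\widehat\Theta^{(N-1)}$.

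The average is used only for the high-probability bound.

### 2.2 Interpretations of the Loss Class and the Estimator

Condition (1) holds for a linear layer $\psi(X)=\ell(A^\top X)$, with $A\in\mathbb R^{m\times\kappa}$, if $\ell$ is $\sigma$-strongly convex and $\alpha\|\nabla\ell\|_2^2\le\sigma$ on $A^\top\mathcal K$. It is preserved by finite maxima, so the class contains worst-case regression losses and losses with flat regions. For $n=1$ it covers all Lipschitz exp-concave losses after adjusting $\alpha$ [7, Lemma 3]. For $m=1$ it covers Lipschitz strongly convex losses in any dimension.

The optimality condition for (3), proved in Lemma 6, is

$$
q_i\in\operatorname*{argmax}_{p\in\mathcal Q(\psi_i)}\Big\{p(\widehat\Theta)+\frac1{2\alpha}\operatorname{tr}\big(L^{-1}C(p)\big)\Big\}. \tag{4}
$$

Without the trace term, each model would touch its loss at $\widehat\Theta$, and we would recover regularized ERM. With it, a steep piece of a loss is selected as soon as it is nearly active, and it pushes the estimate away.

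### 2.3 Comparisons with Related Works

Averaging the online NG+ iterates [3] gives expected excess risk $O(m\log(2+\alpha^2\mathcal L_G^2\mathcal D^2N)/(\alpha N))$, where $\mathcal L_G$ bounds the gradients. To our knowledge, this is the best earlier fast rate for the whole class that is independent of $n$.

After vectorization, (1) implies the usual exp-concavity inequality in dimension $d=mn$ with constant $\alpha/\kappa$. In that setting, the rate $O(d/N)$ is known in expectation for smooth losses [4] and for generalized linear models [5]. Puchkin and Zhivotovskiy [6] obtain $O((d+\log(1/\delta))/N)$ when the empirical risk is strongly convex and the losses are Lipschitz in a common seminorm. Mehta's bound for general Lipschitz exp-concave losses [8] and recent online Newton methods [9] have $d\log N$ in place of $d$.

Several of our ingredients come from earlier work:

- Bounding leave-one-out errors by leverage scores is the method of [10, 4, 5]. See [11] for recent results on finite classes.
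- Averaging quadratic minorants so as to maximize their minimum is the idea of [12].
- The determinant term is related to D-optimal design [13] and to the volumetric regularizer of [14].
- Our high-probability argument adapts the forward and reverse martingales of [15].
- Our example against ERM adapts the constructions of Feldman [16] and of Burla and Livni [17] to condition (1).

The new elements are the estimator (3) and its leave-one-out inequality.

### 2.4 Computational Complexity

Problem (3) is a concave maximization. However, finding a best model in (4) requires a search over $Y\in\mathcal K$ that need not be concave. Our results concern sample complexity, and we do not claim a polynomial running time for black-box losses.

The search is explicit when each loss is a finite maximum of functions $c_j+\frac12\|A_j^\top X-B_j\|_F^2$ with $\alpha\|A_j^\top X-B_j\|_2^2\le1$ on $\mathcal K$. One may then replace $\mathcal Q(\psi)$ by the convex hull of these functions, so that (3) becomes a concave program on a product of simplices. Theorem 2 below holds with the same proof, because the piece active at $Y$ dominates $q_Y$ in both value and curvature.

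## 3 Theoretical Analysis

### 3.1 Leave-One-Out Analysis

We allow nonsmooth losses, in which case $\mathcal G$ is a selection of subgradients.

**Assumption 1.** *Each loss $\psi:\mathcal K\to\mathbb R$ comes with a bounded map $\mathcal G:\mathcal K\to\mathbb R^{m\times n}$ such that:*

1. *Inequality (1) holds for all $X,Y\in\mathcal K$.*
2. *$\operatorname{rank}\mathcal G(Y)\le\kappa$ for all $Y\in\mathcal K$, where $1\le\kappa\le\min\{m,n\}$ is an integer.*

The bound on $\mathcal G$ may depend on the loss and is used only qualitatively. The rank condition is no restriction when $\kappa=\min\{m,n\}$.

Let $\widehat\Theta_{-i}$ be the estimate computed without $\psi_i$. For any maximizer of (3), define the leverage matrices $H_i=L^{-1/2}C(q_i)L^{-1/2}$. They satisfy $H_i\succeq0$ and $\sum_iH_i\preceq I$.

**Theorem 2.** *Suppose that Assumption 1 holds. The estimate $\widehat\Theta$ exists, is unique, and is symmetric in the losses. For every dataset and every $U\in\mathcal K$,*

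$$
\sum_{i=1}^N\psi_i(\widehat\Theta_{-i})-\sum_{i=1}^N\psi_i(U)\ \le\ \frac1\alpha\sum_{i=1}^N\operatorname{tr}(H_i+H_i^2)+\frac{\alpha\lambda}2\|U-\Theta_0\|_F^2 .
$$

*For $\lambda=(\alpha\mathcal D)^{-2}$, the right side is at most $(2m+\frac12)/\alpha$.*

The first term is at most $(1+\max_i\|H_i\|_2)\,m/\alpha$. Hence the leading constant approaches one when the leverages are small.

### 3.2 Excess Risk

Now let the losses be i.i.d. copies of a random loss $\psi$, normalized so that $\psi(\Theta_0)=0$. Put $\Psi=\mathbb E\psi$ and $\Psi^*=\min_{\mathcal K}\Psi$. We assume that the values of $\psi$ and the compact set $\mathcal Q(\psi)$ are measurable.

**Theorem 3.** *Suppose that Assumption 1 holds. The outputs of Algorithm 1 satisfy*

$$
\mathbb E\Psi(\widehat\Theta)-\Psi^*\le\frac{2m+1/2}{\alpha(N+1)}
$$

*and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
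\Psi(\overline\Theta)-\Psi^*\le\frac1\alpha\min\Big\{\frac\kappa2,\ \frac{12m+104\kappa\log(2/\delta)}N\Big\}.
$$

### 3.3 Lower Bounds

We next show that these bounds are sharp for all $m,n,\kappa$. Estimators take values in $\mathcal K$, and $c>0$ denotes a universal constant.

**Theorem 4.**

1. *There are a domain and a finite family of quadratic losses satisfying Assumption 1 with the following property. For every $N\ge1$, $\delta\in(0,1/8]$ and estimator, some distribution on the family gives excess risk at least*
$$\frac c\alpha\min\Big\{\kappa,\frac{m+\kappa\log(1/\delta)}N\Big\}$$
*with probability at least $\delta$.*
2. *For every $\varepsilon>0$, there are a domain and a finite family satisfying Assumption 1 such that, for all large $N$, every estimator has leave-one-out regret at least $(1-\varepsilon)m/\alpha$ on some dataset of size $N$.*

Finally, ERM does not benefit from the matrix structure, even if its weight decay and its tie-breaking are chosen with knowledge of the distribution.

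**Theorem 5.** *Let $m\ge2\kappa$, $n\ge\kappa$, $\kappa n\ge128$ and $N\ge m$. There are a polytope $\mathcal K$ and a finitely supported distribution of $C^\infty$ losses satisfying Assumption 1 such that*

$$
\mathbb E\inf_{X\in\mathcal M}\Psi(X)-\Psi^*\ \ge\ \frac{c\kappa}\alpha\min\Big\{1,\frac{mn}N\Big\},
\qquad
\mathcal M=\bigcup_{\rho\ge0}\operatorname*{argmin}_{X\in\mathcal K}\Big\{\sum_{i=1}^N\psi_i(X)+\rho\|X\|_F^2\Big\}.
$$

All four theorems are proved in the Appendix.

## 4 Conclusion

Under the curvature condition of NG+, the order of the GFIM is the statistical dimension of the learning problem, and the rank of the gradients sets the price of confidence. MaxGFIM attains the optimal rate, whereas ERM can pay for every parameter. Two questions remain open: (i) whether the same rate is attainable with one gradient evaluation per sample, and (ii) where in $[1,2]$ the optimal leave-one-out constant lies.

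## A Proof of Theorem 2

Replacing $(\psi,\mathcal G,\lambda)$ by $(\alpha\psi,\alpha\mathcal G,\alpha^2\lambda)$ changes neither the estimator nor the leverage matrices. We therefore take $\alpha=1$ in all proofs.

By (1), each loss is convex and Lipschitz. Hence $\mathcal Q(\psi)$ is a compact subset of a finite-dimensional space, and the continuous objective in (3) attains its maximum. We call $(X,L,(q_j))$ a *solution* if $(q_j)$ is a maximizer, $L$ is given by (2), and $X$ minimizes $\Phi$ on $\mathcal K$.

**Lemma 6.** *For every solution, every $U\in\mathcal K$ and every $p\in\mathcal Q(\psi_j)$,*

$$
\Phi(U)\ge\Phi(X)+\tfrac12\|U-X\|_L^2, \tag{5}
$$

$$
p(X)-q_j(X)\le\tfrac12\operatorname{tr}\big[L^{-1}(C(q_j)-C(p))\big]. \tag{6}
$$

*Proof.* Expanding the quadratic $\Phi$ at its constrained minimizer gives (5).

For (6), replace $q_j$ by $(1-s)q_j+sp$ with $0<s\le1$. Let $X_s$ and $L_s$ be the resulting minimizer and matrix. Maximality and $\Phi(X_s)\ge\Phi(X)$ give

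$$
s\,(p-q_j)(X_s)+\tfrac12(\log\det L_s-\log\det L)\le0 .
$$

As $s\downarrow0$ we have $X_s\to X$, since $\mathcal K$ is compact and $\Phi$ has a unique minimizer. Divide by $s$ and pass to the limit. ∎

Next let $(X,L,(q_j))$ be any solution for the full dataset. Let $(X',L',(q_j')_{j\ne i})$ be any solution without $\psi_i$, with objective $\Phi'$. Define

$$
\Delta=X'-X,\qquad S=L^{1/2}\Delta\Delta^\top L^{1/2},\qquad R=L^{-1/2}L'L^{-1/2},\qquad H=H_i .
$$

**Lemma 7.** *We have*

$$
\operatorname{tr}S+\operatorname{tr}[R(I+S)]+\operatorname{tr}[R^{-1}(I-H)]+\operatorname{tr}H-2m\ \le\ 2\big(q_i(X')-q_i(X)\big). \tag{7}
$$

*Proof.* Apply (5) to $\Phi$ at $X'$ and to $\Phi'$ at $X$, and add:

$$
\tfrac12\|\Delta\|_{L+L'}^2\le q_i(X')-q_i(X)+\sum_{j\ne i}(q_j'-q_j)(X)+\sum_{j\ne i}(q_j-q_j')(X').
$$

Bound the first sum by (6) for the full solution, and the second by (6) for the other solution. Since $\sum_{j\ne i}(C(q_j')-C(q_j))=L'-L+C(q_i)$, the two sums together are at most

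$$
\tfrac12\operatorname{tr}\big[(L'^{-1}-L^{-1})(L'-L+C(q_i))\big]
=\tfrac12\big(2m-\operatorname{tr}R-\operatorname{tr}[R^{-1}(I-H)]-\operatorname{tr}H\big).
$$

Finally, $\|\Delta\|_{L+L'}^2=\operatorname{tr}S+\operatorname{tr}(RS)$. ∎

**Lemma 8.** *If $s\ge0$, $a=\sqrt{1+s}$ and $0\le e\le1$, then*

$$
\frac{2s}{1+s}-s+2-2a(1-e)\le2e+e^2 .
$$

*Proof.* The claim is equivalent to $s(1-s)/(1+s)\le2(a-1)(1-e)+e^2$. This is clear for $s\ge1$. For $s<1$,

$$
\frac{s(1-s)}{1+s}=(a-1)\frac{a+1}{a^2}(2-a^2)\le2(a-1)(2-a)\le2(a-1)-(a-1)^2 .
$$

Now use $-(a-1)^2\le e^2-2(a-1)e$. ∎

*Proof of Theorem 2.* **Uniqueness.** Take two solutions for the same dataset. Regard the first as a solution for the dataset extended by the zero loss, with $\mathcal G=0$, and delete that loss. Then (7) reads

$$\operatorname{tr}S+\operatorname{tr}(RS)+\operatorname{tr}(R+R^{-1}-2I)\le0 .$$

All three terms are nonnegative, so $S=0$ and $R=I$. Thus $X$ and $L$ are unique, and hence symmetric in the losses.

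**The held-out loss.** Return to the deletion of $\psi_i$, and put

$$g_i=\psi_i(X')-q_i(X),\qquad \tau=\operatorname{tr}[S(I+S)^{-1}].$$

Apply (6) with $p$ equal to the model $q_{X'}$ of $\psi_i$. With $G=\mathcal G_i(X')$, this gives

$$
g_i\le\tfrac12\operatorname{tr}H+\langle G,\Delta\rangle-\tfrac12\|G\|_{\Delta\Delta^\top+L^{-1}}^2 .
$$

The maximum of the last two terms over all matrices $G$ is $\frac12\operatorname{tr}[\Delta^\top(\Delta\Delta^\top+L^{-1})^{-1}\Delta]=\tau/2$. Therefore

$$
2g_i\le\operatorname{tr}H+\tau. \tag{8}
$$

This inequality takes the place of a smoothness assumption.

**The displacement.** Since $q_i(X')\le\psi_i(X')$, the right side of (7) is at most $2g_i$, which is bounded by (8). Set $A=(I+S)^{1/2}$ and $E=I-(I-H)^{1/2}$. Then

$$
\operatorname{tr}[R(I+S)]+\operatorname{tr}[R^{-1}(I-H)]=\|R^{1/2}A\|_F^2+\|R^{-1/2}(I-E)\|_F^2\ge2\operatorname{tr}[A(I-E)].
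$$

It follows that $\operatorname{tr}S+2\operatorname{tr}[A(I-E)]-2m\le\tau$, or equivalently

$$
\tau\le2\tau-\operatorname{tr}S+2m-2\operatorname{tr}[A(I-E)].
$$

Evaluate the right side in an orthonormal eigenbasis of $S$. The diagonal entries $E_{kk}$ lie in $[0,1]$, so Lemma 8 gives

$$
\tau\le\sum_k(2E_{kk}+E_{kk}^2)\le2\operatorname{tr}E+\operatorname{tr}E^2=\operatorname{tr}H+2\operatorname{tr}E^2\le\operatorname{tr}H+2\operatorname{tr}H^2 .
$$

Here we used $H=2E-E^2$ and $0\le1-\sqrt{1-h}\le h$ for $h\in[0,1]$. Substituting into (8) yields

$$
g_i=\psi_i(\widehat\Theta_{-i})-q_i(\widehat\Theta)\le\operatorname{tr}(H_i+H_i^2). \tag{9}
$$

**Summation.** Use the same full solution for every $i$ and sum (9). The theorem follows from

$$\sum_iq_i(\widehat\Theta)\le\Phi(\widehat\Theta)\le\Phi(U)\le\sum_i\psi_i(U)+\tfrac\lambda2\|U-\Theta_0\|_F^2$$

and $\sum_i\operatorname{tr}H_i^2\le\sum_i\operatorname{tr}H_i\le m$. ∎

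## B Proof of Theorem 3

We first record the consequences of the rank condition.

**Lemma 9.** *For $X,U\in\mathcal K$ and $q\in\mathcal Q(\psi)$:*

1. *$|\psi(X)-\psi(U)|\le\kappa/2$.*
2. *$\psi(U)-\kappa\le q(X)\le\psi(X)$, and $(q(X)-q(U))^2\le2\kappa\|X-U\|_{C(q)}^2$.*
3. *$(\psi(X)-\psi(U))^2\le9\kappa\,[\psi(X)+\psi(U)-2\psi(\frac{X+U}2)]$.*

*Proof.* Fix $Y$ and put $G=\mathcal G(Y)$. Let $P$ be the orthogonal projector onto the range of $G^\top$, and let $M_X=P+G^\top(X-Y)$. Then

$$
\psi(X)\ge q_Y(X)=\psi(Y)+\tfrac12\|M_X\|_F^2-\tfrac12\operatorname{rank}G\ge\psi(Y)-\kappa/2 .
$$

This proves part 1. In turn, part 1 gives $q_Y(X)\ge\psi(U)-\kappa$ and $\|M_X\|_F^2\le2\kappa$. Since

$$q_Y(X)-q_Y(U)=\tfrac12\langle M_X+M_U,\,G^\top(X-U)\rangle,$$

part 2 holds for $q_Y$. Its inequalities are preserved by convex combinations and limits.

For part 3, take $Y=(X+U)/2$ and $s=\langle G,X-Y\rangle$. Put $a=\psi(X)-\psi(Y)$ and $b=\psi(U)-\psi(Y)$. We have $s^2\le\kappa\|G^\top(X-Y)\|_F^2$, so by (1) both $a-s$ and $b+s$ are at least $s^2/(2\kappa)$. Hence $g=a+b$ satisfies $s^2/\kappa\le g\le\kappa$, and $|a-b|\le2|s|+g\le3\sqrt{\kappa g}$. ∎

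*Proof of Theorem 3.* By Lemma 9(1), $\Psi$ is finite and continuous, it has a minimizer $\Theta^*$, and every excess risk is at most $\kappa/2$. By compactness and uniqueness, the estimate depends continuously on the sets $\mathcal Q(\psi_i)$ in the Hausdorff metric. It is therefore measurable.

For the first claim, apply Theorem 2 to $N+1$ samples with $U=\Theta^*$ and take expectations.

For the second, let $\mathcal I=\{t\in\mathbb N:N/2<t\le N\}$, so that $|\mathcal I|\ge N/2$ and $\sum_{t\in\mathcal I}1/t\le1$. Define

$$
\xi_t=\psi_t(\widehat\Theta^{(t-1)})-\psi_t(\Theta^*),\qquad e_t=\Psi(\widehat\Theta^{(t-1)})-\Psi^*.
$$

**A deterministic exponential bound.** Take a solution for the first $t$ losses, and set

$$
w_i=\psi_i(\widehat\Theta^{(t)}_{-i})-\psi_i(\Theta^*),\qquad u_i=q_i(\widehat\Theta^{(t)})-q_i(\Theta^*),\qquad v_i=\max\{g_i,0\}.
$$

Then $w_i\le u_i+v_i$. Lemma 9(2) gives $|u_i|\le\kappa$ and $v_i\le\kappa$, and (9) gives $\sum_iv_i\le2m$. By (5), $\lambda\mathcal D^2=1$ and Lemma 9(2),

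$$
\sum_iu_i\le\frac12-\frac12\|\widehat\Theta^{(t)}-\Theta^*\|_L^2\le\frac12-\frac1{4\kappa}\sum_iu_i^2 .
$$

Let $\eta=1/(8\kappa)$. Using $\exp(x)\le1+x+x^2$ for $x\le1$, we obtain

$$
\frac1t\sum_{i=1}^t\exp(\eta w_i)\le1+\frac\eta t\sum_{i=1}^t\Big(u_i+\frac{u_i^2}{4\kappa}+\frac54v_i\Big)\le1+\frac{3\eta m}t. \tag{10}
$$

**The reverse martingale.** Let $\mathcal F_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ samples. By symmetry of the estimator, $\xi_s$ is $\mathcal F_t$-measurable for $s>t$. By exchangeability, $\mathbb E[\exp(\eta\xi_t)\mid\mathcal F_t]$ equals the left side of (10). Conditioning successively, starting from the smallest $t\in\mathcal I$, gives $\mathbb E\exp(\eta\sum_{\mathcal I}\xi_t)\le\exp(3\eta m)$. Hence, with probability at least $1-\delta/2$,

$$
\sum_{t\in\mathcal I}\xi_t\le3m+8\kappa\log(2/\delta).
$$

**The forward martingale.** Given the first $t-1$ samples, $\xi_t$ has mean $e_t$. Its conditional second moment is at most $9\kappa e_t$, by Lemma 9(3) and the optimality of $\Theta^*$. For $\eta'=1/(18\kappa)$, the conditional mean of $\exp(-\eta'\xi_t)$ is therefore at most

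$$1-\eta'e_t+9\kappa\eta'^2e_t\le\exp(-\eta'e_t/2).$$

Thus $\mathbb E\exp(\eta'\sum_{\mathcal I}(e_t/2-\xi_t))\le1$. With probability at least $1-\delta/2$,

$$
\frac12\sum_{t\in\mathcal I}e_t\le\sum_{t\in\mathcal I}\xi_t+18\kappa\log(2/\delta).
$$

On the intersection of the two events, $\sum_{\mathcal I}e_t\le6m+52\kappa\log(2/\delta)$. Divide by $|\mathcal I|$ and use the convexity of $\Psi$. ∎

## C Proof of Theorem 4

Here and in Appendix D we use the following observation.

**(Q)** A quadratic that depends only on a block of at most $\kappa$ rows, has Hessian $aI$ on that block, and has $\|\mathcal G\|_2^2\le a$ on $\mathcal K$, satisfies Assumption 1 with $\alpha=1$.

*Proof of part 1.* Let $k=\lfloor m/\kappa\rfloor$ and $d=k\kappa\ge m/2$. For $v\in\mathbb R^\kappa$, write $[v]$ for the $\kappa\times n$ matrix with diagonal $v$ and zeros elsewhere. Let $\mathcal K$ consist of the matrices with row blocks $X_b=[x_b]$, where $x_b\in[-1,1]^\kappa$ for $b\le k$, and with all remaining rows zero. By (Q), the losses

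$$
\tfrac18\|X_b-[y]\|_F^2,\qquad b\le k,\quad y\in\{\pm1\}^\kappa,
$$

satisfy Assumption 1. If $b$ is uniform and $\mathbb E[y\mid b]=\mu_b$, the excess risk is $\|x-\mu\|^2/(8k)$. For $0<\gamma\le1/2$, the Kullback–Leibler divergence between random signs with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$.

First draw $\mu$ uniformly from $\{\pm\gamma\}^d$ with $\gamma^2=\frac18\min\{1,k/N\}$, and let the signs in $y$ be conditionally independent. Flipping one coordinate of $\mu$ changes the law of the sample by divergence at most $4N\gamma^2/k\le1/2$. By Pinsker's inequality, every estimator gets the sign of each coordinate wrong with probability at least $1/4$. The number of wrong signs is at most $d$, so it is at least $d/8$ with probability at least $1/7>\delta$. This also holds for some fixed $\mu$. On that event the excess risk is at least

$$\frac{\kappa\gamma^2}{64}\ge\frac1{512}\min\Big\{\kappa,\frac m{2N}\Big\}.$$

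Next let all entries of $y$ equal one common sign with mean $\pm\gamma$, where $\gamma^2=\frac14\min\{1,\log(1/(4\delta))/N\}$. The two laws of the sample have divergence at most $\log(1/(4\delta))$. The Bretagnolle–Huber inequality [18, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. So under one of the laws, the sum of the coordinates of the estimate has the wrong sign with probability at least $\delta$. Then $\|x-\mu\|^2\ge d\gamma^2$, and the excess risk is at least $\kappa\gamma^2/8$.

Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$, the larger of the two bounds proves the claim. ∎

*Proof of part 2.* Fix $\nu\in(0,1)$ and $a=(1+\nu)^{-2}$. Let $\mathcal K$ consist of the matrices with first column $x\in[-\nu,\nu]^m$ and all other entries zero. By (Q), the losses that equal $\frac a2(x_j-y)^2$ on $\mathcal K$, for $j\le m$ and $y=\pm1$, satisfy Assumption 1.

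Draw $\mu_1,\dots,\mu_m$ independently from a smooth density with compact support in $(-\nu,\nu)$ and finite Fisher information $I_0$. Given $\mu$, draw i.i.d. samples with $j$ uniform and $\mathbb E[y\mid j]=\mu_j$. If $\hat x$ is the estimate from $N-1$ samples, the expected leave-one-out regret equals

$$
\frac{aN}{2m}\mathbb E\|\hat x-\mu\|^2+\mathbb E\Big[\sum_i\psi_i(\mu)-\min_{\mathcal K}\sum_i\psi_i\Big]. \tag{11}
$$

The van Trees inequality [18, Chapter 2] bounds the Bayes squared error below by the reciprocal of the expected sample information plus the prior information. Here it gives

$$\mathbb E(\hat x_j-\mu_j)^2\ge\Big(\frac N{m(1-\nu^2)}+I_0\Big)^{-1}.$$

Hence the first term of (11) is at least $\frac12am(1-\nu^2)-o(1)$, uniformly over estimators.

Let $N_j$ and $\bar y_j$ be the count and mean of the labels with index $j$. With probability tending to one, all $\bar y_j$ lie in $[-\nu,\nu]$. The nonnegative bracket in (11) then equals $\frac a2\sum_jN_j(\bar y_j-\mu_j)^2$. By the central limit theorem and Fatou's lemma, the second term is also at least $\frac12am(1-\nu^2)-o(1)$.

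The total is at least $m\frac{1-\nu}{1+\nu}-o(1)$. Choose $\nu$ small. ∎

## D Proof of Theorem 5

*Proof.* Put $k=\lfloor m/\kappa\rfloor-1$ and $s=\lfloor\kappa n/64\rfloor$. Then $s\ge2$, $1\le k\le N$ and $ks\ge mn/384$. We use row blocks $X_0,\dots,X_k\in\mathbb R^{\kappa\times n}$ and set the remaining rows to zero.

**A code.** Mark $s$ entries of a $\kappa\times n$ matrix and index them by $\{1,\dots,s\}$. Let $V$ vanish on the marked entries and have independent uniform entries $\pm n^{-1/2}$ elsewhere. By the norm bound for matrices with independent subgaussian entries [19, Theorem 4.4.5], there is a universal $B_0$ such that $\|V\|_2\le B_0$ with probability at least $1/2$. For a fixed $V'$ of the same form, Hoeffding's inequality gives

$$\mathbb P(\langle V,V'\rangle>\kappa/4)\le\exp(-\kappa n/32)\le\exp(-2s).$$

Since $2^s\exp(-2s)<1/2$, we can choose greedily matrices $V_T$, for $T\subseteq\{1,\dots,s\}$, with spectral norms at most $B_0$ and pairwise inner products at most $\kappa/4$.

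Obtain $W_T$ from $V_T$ by setting marked entry $z$ to $1/s$ if $z\in T$ and to $-1/s$ otherwise. With $B=B_0+1$ and $w^2=\kappa-s/n+1/s\ge\kappa/2+1/s$, we have

$$
\|W_T\|_2\le B,\qquad\|W_T\|_F^2=w^2,\qquad\langle W_T,W_{T'}\rangle\le w^2-\kappa/4\quad(T\ne T').
$$

Let each of $X_1,\dots,X_k$ range over $\mathcal P=\operatorname{conv}(\{0\}\cup\{W_T\}_T)$.

**The losses.** For $Y\in\mathcal P$ with marked entries $y_1,\dots,y_s$, define

$$
f_T(Y)=\frac{\|Y+W_T\|_F^2-4w^2+\kappa/4}{8B^2},\qquad
t_z(Y)=\varepsilon\Big(\sum_{z'}y_{z'}-(N+1)y_z\Big)+\varepsilon^{3/2}\|Y\|_F^2 .
$$

Each $f_T$ satisfies (Q). With $h=\kappa/(32B^2)$, we have $f_T(W_T)=h$, while $f_T\le-h$ at $0$ and at every other $W_{T'}$. Choose $\varepsilon>0$ so small that the following hold.

- Each $t_z$ satisfies (Q), and $|t_z|\le h/40$ on $\mathcal P$. This is possible because its gradient is $O(\varepsilon)$ and its Hessian is $2\varepsilon^{3/2}I$.
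- For every list $z_1,\dots,z_l$ with $1\le l\le N$ and set of values $T$, the point $W_T$ is the unique minimizer of $\sum_it_{z_i}$ on $\mathcal P$.

To see the second property, note that the coefficient of $y_z$ in the linear part is negative for $z\in T$ and positive otherwise. So the linear part increases strictly from $W_T$ toward $0$ and toward every other $W_{T'}$. For small $\varepsilon$, the quadratic term does not change the signs of these finitely many directional derivatives, and convexity gives the claim.

Let $J=[I_\kappa\ \ 0]$, and let $X_0$ range over $\{x\Lambda J:0\le x\le1\}$, where $\Lambda>0$ is chosen below. Define

$$
\psi_{b,z}(X)=\max\Big\{t_z(X_b),\ \max_{T\not\ni z}f_T(X_b)\Big\},\qquad\psi_\circ(X)=\tfrac12\|X_0/\Lambda-J\|_F^2 ,
$$

for $1\le b\le k$ and $1\le z\le s$. All these losses satisfy Assumption 1. Draw each $\psi_{b,z}$ with probability $\theta=\frac12\min\{1/(ks),1/N\}$, and draw $\psi_\circ$ with the remaining probability $1-\pi$, where $\pi=ks\theta\le1/2$. The point with $x=1$ and $X_1=\dots=X_k=0$ has risk zero.

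**Unregularized minimizers.** Let $T_b$ be the set of $z$ for which $\psi_{b,z}$ occurs in the sample. The empirical objective is separable over the blocks. For $z\in T_b$ we have $\psi_{b,z}\ge t_z$, with equality at $X_b=W_{T_b}$. Thus every minimizer has $X_b=W_{T_b}$ whenever $T_b\neq\emptyset$. For $z\notin T_b$, the loss $\psi_{b,z}$ is then at least $h$.

Let $Z$ count the pairs $(b,z)$ with $T_b\ne\emptyset$ and $z\notin T_b$. Every minimizer therefore has risk at least $\theta hZ-\pi h/40$.

A given pair is absent from the sample with probability at least $1-N\theta\ge1/2$. Conditionally on this, $T_b$ is nonempty with probability at least $1-\exp(-N(s-1)\theta)\ge1-\exp(-1/4)>1/5$. Hence $\mathbb EZ\ge ks/10$.

**Smoothing and small weight decay.** Replace each maximum $\max_j\varphi_j$ by $\beta^{-1}\log\sum_j\exp(\beta\varphi_j)$. This preserves Assumption 1. Indeed, by Jensen's inequality its increment from $Y$ to $X$ is at least the average of the increments of the $\varphi_j$ under the softmax weights at $Y$. Its gradient is the same average of their gradients and is supported on $\kappa$ rows. Inequality (1) then follows from the convexity of $G\mapsto\|G^\top(X-Y)\|_F^2$.

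As $\beta\to\infty$ and $\rho\to0$, the objectives of blocks $1,\dots,k$ converge uniformly to those above. So in blocks with $T_b\ne\emptyset$, all minimizers converge to $W_{T_b}$. There are finitely many possible samples. We can therefore fix $\beta$ and $\rho_0>0$, independently of $\Lambda$, such that $\Psi^*\le\pi h/40$ and every minimizer with $\rho\le\rho_0$ satisfies

$$
\Psi(X)-\Psi^*\ge\theta hZ-\pi h/20. \tag{12}
$$

**Large weight decay.** Set $\Lambda^2=2N/\rho_0$. For $\rho>\rho_0$, comparison with $x=0$ gives $\rho\kappa\Lambda^2x^2\le N\kappa/2$, so $x\le1/2$. The loss $\psi_\circ$ then contributes at least $\kappa/16$ to the risk, and the other losses contribute at least $-\pi h/40$. Since $\theta hZ\le\pi h\le\kappa/16$, inequality (12) holds again.

Thus (12) holds on all of $\mathcal M$. Taking expectations gives

$$
\mathbb E\inf_{\mathcal M}\Psi-\Psi^*\ge\frac{\pi h}{20}=\frac{\kappa}{1280B^2}\min\Big\{1,\frac{ks}N\Big\},
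$$

and $ks\ge mn/384$ completes the proof. ∎
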